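\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\1{\mathbf{1}}
\def\G{\mathcal{G}}
\def\F{\mathcal{F}}
\def\eps{\varepsilon}
\def\Jc{J_{\textup{c}}}

\title{Asymptotically Optimal\\ Sequential Decision Aggregation\\
for Large Groups of Drift-Diffusion Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper treats the design of groups that decide by sequential voting.
Each of $N$ agents observes a signal of unknown common sign in independent
Brownian noise. It sends one message, at a time of its choice, to a fusion
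center that gives no feedback. Signal strengths may differ, and the local
policies, the message alphabets and the fusion rule are arbitrary. The cost
is the expected decision time, in a unit set by the total signal strength,
plus a penalty for errors.

There are three main results. First, for every $N$, arbitrary local policies
can be replaced by one common symmetric time-varying threshold, with each
agent reporting its evidence, without lowering at any time the Fisher
information of the messages at zero drift. Second, as the largest individual
share of the signal tends to zero, the optimal cost converges to the value of
a variational problem in one unknown threshold function. This value is
approached by identical thresholds, one-bit votes, and a tally that weighs
each vote by the sender's signal strength and by the threshold at the time of
the vote. Third, for equal priors and error penalty $e^{2\ell}$, the limit
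cost always exceeds the centralized one, and the excess is
$\sqrt{(\ell\log\ell)/3}+o(\sqrt{\ell})$ as $\ell\to\infty$. In the same
iterated limit, agents running symmetric sequential probability ratio tests
lose a factor of at least $3/2$ under any fusion rule. With real-valued
messages, a single bit of feedback lowers the excess to
$O(\sqrt{\ell\log\log\ell})$.
\end{abstract}

\section{Introduction}

\subsection{Problem setup}
In a committee, a sensor network or a population of neurons, individuals
gather evidence separately and commit themselves at different times. The
group must turn these commitments into one decision, often before everyone
has spoken. Dandach, Carli and Bullo~\cite{DCB} call this \emph{sequential
decision aggregation}. They compute the accuracy and the decision time of
identical sequential decision makers (SDMs) when the first hypothesis to
collect $q$ votes wins. For SDMs that run the sequential probability ratio
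test (SPRT), they find numerically that, at fixed group accuracy, either
$q=1$ or the majority rule can be the faster one. They point to the
difficulty of optimal design and leave non-identical SDMs for later work.

We study the design question behind that comparison. We keep the
architecture, in which each SDM speaks once and hears nothing, and we
optimize everything else. When should an SDM speak, what should it say, and
how should the messages be combined? How much time is lost relative to an
observer who sees all the data? We answer these questions for large groups
under the drift-diffusion model, the standard continuous-time model of
two-alternative choice~\cite{Bogacz}.

\subsection{Literature review}
Kimura and Moehlis~\cite{KM} derive error rates and decision time
distributions for several counting rules with possibly non-identical SDMs.
Bhatt, Gehrlein and Valkanova~\cite{BGV} design dynamic quorum rules for
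voters whose preferences are fixed. Bayraktar, Ekren and He~\cite{BEH}
optimize the law of local stopping times in a mean-field system that shuts
down at a quantile of that law.

Joint design of the local policies and the fusion rule is computationally
hard even for fixed sample sizes~\cite{TA}. In that setting
Tsitsiklis~\cite{Tsi} showed that large groups are simpler, since identical
local rules attain the best error exponent for two hypotheses. In the
sequential setting, Teneketzis and Ho~\cite{TH} obtain person-by-person
optimal thresholds when the local decisions are combined only at the end.
Nayyar and Teneketzis~\cite{NT1,NT2} study a center that may stop before all
messages arrive. Silence then carries information. They show that the
classical two-threshold policies can be strictly suboptimal and that the
thresholds of the center depend on the history of messages. Asymptotically
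optimal tests are known when the sensors transmit repeatedly~\cite{Mei,FM}.
We know of no sequential counterpart of Tsitsiklis' theorem for SDMs that
speak once.

Our proofs borrow from three sources. The idea that a rearrangement argument
makes silence uninformative comes from remote
estimation~\cite{HMY,LM}; see~\cite{GK} for continuous time and one-bit
messages. Theorem~\ref{thm:rearr} is a version of that idea for a whole
group with a prescribed law of decision times. Thresholds with a prescribed
passage time law are due to Anulova~\cite{Anu}. We adapt a discretization of
such thresholds from Ekstr\"om and Janson~\cite{EJ}, and other extremal
properties of barrier stopping times appear in~\cite{BEES}. Finally, our
passage to a Gaussian limit follows Le~Cam's method~\cite{LeCam}. Safety
margins of order $\sqrt{\ell\log\ell}$ are familiar from centralized
multistage tests~\cite{Lorden}. Here the number of stages is unrestricted,
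and the margin is forced by the single message per SDM.

\subsection{Contributions}
First, we attach to arbitrary local policies an \emph{information curve},
which measures how much the center has learned by each time. We prove that,
for every group size, this curve lies below the curve of one symmetric
time-varying threshold shared by all SDMs (Theorem~\ref{thm:rearr}).

Second, we characterize the globally optimal cost when no SDM holds an
appreciable share of the total signal (Theorem~\ref{thm:main}). It is
approached by a simple scheme. Every SDM votes for the sign of its evidence
as soon as the magnitude reaches a common threshold $b(t)$, and the center
watches one weighted sum of the votes. In this limit nothing is gained from
longer messages, randomization, division of roles or signaling by silence.
This holds for unequal signal strengths, priors and error penalties.

Third, for equal priors and penalties, we compare the large-group optimum
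with the centralized SPRT. The gap is positive for every penalty
(Proposition~\ref{prop:gap}), and we find its exact growth for large
penalties (Theorem~\ref{thm:price}). Its relative size tends to zero. In
contrast, SDMs running symmetric SPRTs lose a factor of at least $3/2$ for
large penalties (Proposition~\ref{prop:sprt}). With real-valued messages, one
bit of feedback reduces the order of the gap
(Proposition~\ref{prop:feedback}). In all large-penalty statements the group
size tends to infinity first.

\subsection{Organization}
Section~\ref{sec:model} describes the model. Section~\ref{sec:info} compares
local policies at a fixed group size, and Section~\ref{sec:scal} treats large
groups. Section~\ref{sec:price} makes the comparison with the centralized
test, and Section~\ref{sec:conc} concludes. A Gaussian approximation lemma is
proved in the appendix.

\section{Models of aggregation and problem statement}\label{sec:model}

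We describe in turn the individual SDMs, the fusion center and the cost to be
minimized.

\subsection{Sequential decision makers}
The hypothesis $H$ takes the value $h\in\{+1,-1\}$ with prior probability
$w_h>0$. A \emph{group} is a vector $\mu=(\mu_1,\dots,\mu_N)$ of positive
signal strengths. SDM $i$ observes
$$
X_i(t)=H\mu_i t+W_i(t),\qquad t\geq0,
$$
where the $W_i$ are standard Brownian motions, independent of each other and
of $H$. By Brownian scaling we may choose the unit of time so that
$\sum_i\mu_i^2=1$. We write $\eps(\mu)=\max_i\mu_i$. For identical SDMs,
$\eps(\mu)=N^{-1/2}$.

Let $\P_h$ and $\E_h$ denote probability and expectation given $H=h$. The
symbols $\P$ and $\E$ without a subscript refer to the \emph{reference
measure}, under which all drifts are zero. Under $\P$ the process
$S=\sum_i\mu_iX_i$ is a standard Brownian motion, and the density of $\P_h$
with respect to $\P$ on the data up to time $t$ is $e^{hS(t)-t/2}$. We write
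$X$ for a generic standard Brownian motion under $\P$, and $\Phi$ for the
standard normal distribution function.

\begin{definition}[Local policy]
Let $(\F^i_t)$ be the right-continuous filtration generated by $X_i$ and by a
private independent uniform random variable. A \emph{policy} for SDM $i$
consists of an almost surely positive, possibly infinite, stopping time
$\tau_i$ and an $\F^i_{\tau_i}$-measurable message $U_i$ with values in a
Borel space.
\end{definition}

\begin{definition}[Threshold policy]
A \emph{boundary} is a lower semicontinuous function
$b:(0,\infty)\to[0,\infty]$ for which
$$
\tau_b=\inf\{t>0:|X(t)|\geq b(t)\}
$$
is almost surely positive. It is \emph{asynchronous} if $\P[\tau_b=t]=0$ for
every finite $t$. Under the \emph{threshold policy} with boundary $b$, SDM
$i$ stops at the time $\tau_b$ computed from $X_i$ and sends the vote
$d_i\in\{+1,-1\}$ given by the sign of $X_i(\tau_i)$.
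\end{definition}

\begin{example}[Symmetric SPRT]
The log-likelihood ratio of SDM $i$ is $2\mu_iX_i(t)$. A constant boundary
therefore gives the SPRT with symmetric thresholds, whose discrete-time
version is used in the numerical study of~\cite{DCB}.
\end{example}

We use the following theorem of Anulova~\cite{Anu}; see
also~\cite[Section~5]{EJ}.

\begin{theorem}[Anulova]\label{thm:anu}
Let $p:[0,\infty)\to[0,1]$ be nonincreasing and right-continuous with
$p(0)=1$. Then there is a boundary $b$ with $\P[\tau_b>t]=p(t)$ for all $t$.
\end{theorem}

\begin{remark}[One bit reveals the evidence]\label{rem:bit}
If $b$ is asynchronous, then $|X(\tau_b)|=b(\tau_b)$ almost surely on
$\{\tau_b<\infty\}$. Indeed, lower semicontinuity of $b$ and continuity of
$X$ give
$$
b(\tau_b)\leq|X(\tau_b)|\leq\liminf_{s\uparrow\tau_b}b(s),
$$
and any function satisfies $b(t)<\liminf_{s\uparrow t}b(s)$ at only countably
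many points $t$.
\end{remark}

\subsection{The fusion center}
The \emph{record} of SDM $i$ at time $t$ is $(\tau_i,U_i)$ if $\tau_i\leq t$,
and is blank otherwise. Let $\G^i_t$ be the $\sigma$-field it generates, and
let $\G_t$ be generated by all $N$ records. A \emph{fusion rule} consists of
a decision time $T$ and a decision $D\in\{+1,-1\}$ such that
\begin{equation}\label{eq:rule}
\{T<t,\ D=d\}\in\G_t\qquad\text{for all }t>0\text{ and }d=\pm1.
\end{equation}
A \emph{scheme} consists of $N$ policies and a fusion rule. The $q$ out of
$N$ rules of~\cite{DCB} with Gaussian observations are special cases.

\begin{definition}[Tally rule]\label{def:tally}
Suppose all SDMs use the threshold policy with an asynchronous boundary $b$.
The \emph{tally} is
\begin{equation}\label{eq:tally}
Y(t)=\sum_{i:\ \tau_i\leq t}\mu_i\,b(\tau_i)\,d_i .
\end{equation}
A \emph{two-level rule} for a process $Y$ is specified by times
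$0=t_0<\dots<t_k$ and levels $a_j^\pm\in[-\infty,\infty]$ with
$a_k^-=a_k^+$. It stops at the first $t_j$ at which $Y(t_j)\geq a_j^+$ or
$Y(t_j)\leq a_j^-$. It decides $+1$ if the first inequality holds, and $-1$
otherwise. A \emph{tally rule} is a two-level rule for the tally.
\end{definition}

\subsection{Problem formulation}
Given error penalties $\lambda_{+1},\lambda_{-1}>0$, the \emph{cost} of a
scheme is
\begin{equation}\label{eq:cost}
J=\sum_{h=\pm1}w_h\,\E_h\big[T+\lambda_h\1\{D\neq h\}\big].
\end{equation}

\begin{problem}[Optimal sequential decision aggregation]\label{prob}
Fix the prior and the penalties, and let $J^*(\mu)$ be the infimum of $J$
over all schemes. Determine the limit of $J^*(\mu)$ as $\eps(\mu)\to0$, and
find schemes that approach it.
\end{problem}

With our unit of time, the centralized problem is the same for every group:
it is to test the drift of $S$, which equals $H$. Problem~\ref{prob} is thus
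the Bayesian analogue of the comparison in~\cite{DCB} at fixed group accuracy
and growing group size.

\section{Information analysis of the local policies}\label{sec:info}

In this section the group is arbitrary. We define the information carried by
the records and show that a common threshold maximizes it for a given law of
the decision times.

\subsection{The information curve}
Given the policies, define
\begin{equation}\label{eq:Y}
M_i(t)=\E[X_i(t)\,|\,\G^i_t],\qquad
Y(t)=\sum_i\mu_iM_i(t)=\E[S(t)\,|\,\G_t].
\end{equation}
These are martingales under $\P$. The \emph{information curve} and the
\emph{silent fraction} are
$$
I(t)=\E[Y(t)^2]=\sum_i\mu_i^2\,\E[M_i(t)^2],\qquad
p(t)=\sum_i\mu_i^2\,\P[\tau_i>t].
$$
The function $I$ is nondecreasing and $I(t)\leq t$. If $H$ is regarded as a
real parameter, then $Y(t)$ is the score of the records at $H=0$, and $I(t)$
is their Fisher information there. For a boundary $b$ we set
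$$
I_b(t)=\E[X(\tau_b)^2;\ \tau_b\leq t].
$$

\begin{lemma}[Information of one SDM]\label{lem:one}
For a policy $(\tau,U)$, let $m(t)=\E[X(t)\,|\,\tau>t]$, with $m(t)=0$ if
this event is null. Then
\begin{align}
\E[M(t)^2]&\leq\E[X(\tau)^2;\ \tau\leq t]+m(t)^2\,\P[\tau>t]\nonumber\\
&=\int_0^t\P[\tau>s]\,ds-\E\big[(X(t)-m(t))^2;\ \tau>t\big].\label{eq:one}
\end{align}
Equality holds if $(\tau,U)$ determines $X(\tau)$.
\end{lemma}
\begin{IEEEproof}
Since $\G_t\subset\F_{\tau\wedge t}$, optional sampling gives
$M(t)=\E[X(\tau\wedge t)\,|\,\G_t]$. The event $\{\tau>t\}$ is an atom of
$\G_t$, and on it $M(t)=m(t)$. Jensen's inequality on $\{\tau\leq t\}$ gives
the inequality and the case of equality. The second line follows from
$\E[X(\tau\wedge t)^2]=\E[\tau\wedge t]$.
\end{IEEEproof}

For $\tau=\tau_b$, symmetry gives $m(t)=0$, and so
\begin{equation}\label{eq:Ib}
I_b(t)=\int_0^t\P[\tau_b>s]\,ds-\E[X(t)^2;\ \tau_b>t].
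\end{equation}
Thus $I_b$ is the information curve of any group whose members stop at $b$
and report their evidence. If $b$ is asynchronous, then by
Remark~\ref{rem:bit} the one-bit threshold policy has the same curve, and the
process $Y$ in~\eqref{eq:Y} is the tally~\eqref{eq:tally}.

\subsection{Comparison with a common threshold}

\begin{theorem}[A common threshold is most informative]\label{thm:rearr}
Consider any group with any policies, with information curve $I$ and silent
fraction $p$. Let $b$ be a boundary with $\P[\tau_b>t]=p(t)$ for all $t$, as
provided by Theorem~\ref{thm:anu}. Then
$$
I(t)\leq I_b(t)\qquad\text{for all }t\geq0.
$$
\end{theorem}
\begin{IEEEproof}
For $r>0$ define
$$
Q(t,r)=\sum_i\mu_i^2\,\sup_{m\in\R}\P\big[|X_i(t)-m|<r,\ \tau_i>t\big].
$$
We claim that, for every $t>0$,
\begin{equation}\label{eq:claim}
Q(t,r)\leq\P\big[|X(t)|<r,\ \tau_b>t\big].
\end{equation}

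First, we derive a recursive bound. For $s<t$, the function
$x\mapsto\P[|x+X(t-s)|<r]$ is even and continuous, and it decreases to zero
in $|x|$. It therefore equals $\int\1\{|x|<\rho\}\,\nu_{t-s,r}(d\rho)$ for a
finite positive measure $\nu_{t-s,r}$ on $(0,\infty)$. We have
$\{\tau_i>t\}\subset\{\tau_i>s\}$, and $X_i(t)-X_i(s)$ is independent of
$\F^i_s$. Hence
\begin{equation}\label{eq:rec}
Q(t,r)\leq\min\Big\{p(t),\ \int Q(s,\rho)\,\nu_{t-s,r}(d\rho)\Big\}.
\end{equation}

Second, we check the boundary at finitely many times $0=s_0<s_1<\dots<s_n=t$.
Put
$$
E_j=\{|X(s_l)|<b(s_l)\text{ for }1\leq l\leq j\},\qquad
Q_j(r)=\P\big[|X(s_j)|<r,\ E_j\big].
$$
We show by induction that $Q(s_j,r)\leq Q_j(r)$ for all $r>0$. For $j=0$ both
sides equal one. If $r\geq b(s_j)$, then
$$
Q_j(r)=\P[E_j]\geq\P[\tau_b>s_j]=p(s_j).
$$
If $r<b(s_j)$, then
$$
Q_j(r)=\P\big[|X(s_j)|<r,\ E_{j-1}\big]
=\int Q_{j-1}(\rho)\,\nu_{s_j-s_{j-1},r}(d\rho).
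$$
In both cases~\eqref{eq:rec} completes the induction.

Third, we let the finite sets of times increase to a countable set
$A\subset(0,t]$. We choose $A$ so that it contains $t$ and so that the points
$(s,b(s))$ with $s\in A$ include a dense subset of
$\{(s,b(s)):0<s\leq t,\ b(s)<\infty\}$. We obtain
$$
Q(t,r)\leq\P\big[|X(t)|<r,\ |X(s)|\leq b(s)\text{ for all }s\in(0,t]\big].
$$
For $0<s'<t$ and either sign, the variable
$\sup_{s'\leq s\leq t}(\pm X(s)-b(s))$ is the sum of $\pm X(s')$ and an
independent variable. It therefore vanishes with probability zero, as
in~\cite[Lemma~6.2]{EJ}. So on the last event we have, almost surely,
$|X(s)|<b(s)$ throughout $(0,t]$. By lower semicontinuity this implies
$\tau_b>t$, which proves~\eqref{eq:claim}.

Finally, let $m_i(t)$ be as in Lemma~\ref{lem:one}. By~\eqref{eq:claim},
$$
\sum_i\mu_i^2\,\E\big[(X_i(t)-m_i(t))^2;\ \tau_i>t\big]
\geq\int_0^\infty2r\,\big(p(t)-Q(t,r)\big)\,dr
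\geq\E[X(t)^2;\ \tau_b>t].
$$
Sum~\eqref{eq:one} with weights $\mu_i^2$ and compare with~\eqref{eq:Ib}.
\end{IEEEproof}

An SDM that has not spoken withholds its evidence, and an SDM that has spoken
contributes no more. The next lemma quantifies both losses.

\begin{lemma}[Two bounds on the information]\label{lem:two}
Let $b$ be a boundary and $p(t)=\P[\tau_b>t]$. For $0<s\leq t$,
$$
I_b(s)\leq s-\frac{\pi}{6}\,p(s)^3s
\qquad\text{and}\qquad
I_b(t)\leq s+p(s)(t-s).
$$
\end{lemma}
\begin{IEEEproof}
With $\kappa=\sqrt{2/(\pi s)}$ we have $\P[|X(s)|<r]\leq\kappa r$. Hence
$$
\E[X(s)^2;\ \tau_b>s]\geq\int_0^{p(s)/\kappa}2r\,(p(s)-\kappa r)\,dr
=\frac{\pi}{6}\,p(s)^3s.
$$
Both bounds now follow from~\eqref{eq:Ib} and the monotonicity of $p$.
\end{IEEEproof}

\section{Scalability analysis of optimal aggregation}\label{sec:scal}

We now let $\eps(\mu)\to0$. We first show that the local policies affect the
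attainable cost only through their information curve, uniformly over all
policies. We then optimize the curve.

Call a function $I:[0,\infty)\to[0,\infty)$ a \emph{clock} if it is
nondecreasing and $I(t)\leq t$. Let $B(u)=Hu+W(u)$, with $W$ a standard
Brownian motion. The \emph{Gaussian observer with clock $I$} has seen, at
time $t$, the path of $B$ on $[0,I(t)]$. Its rules are defined
by~\eqref{eq:rule}, with $\G_t$ generated by that path. Let $V(I)$ be the
infimum of the cost~\eqref{eq:cost} over these rules. If $I\leq I'$, then
$V(I)\geq V(I')$. For the clock $I(t)=t$, the value $V(I)$ is the optimal
centralized cost, which we denote by $\Jc$.

\subsection{Fixed local policies}

\begin{proposition}[The information curve determines the cost]\label{prop:fixed}
Fix the prior and the penalties. For every $\eta>0$ there is $\eps_0>0$ such
that the following holds for every group with $\eps(\mu)\leq\eps_0$ and all
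policies, with information curve $I$:
\begin{enumerate}
\item[(i)] every fusion rule has $J\geq V(I)-\eta$;
\item[(ii)] some two-level rule for the process $Y$ in~\eqref{eq:Y} has
$J\leq V(I)+\eta$. Its times and levels depend on the group and the policies
only through $I$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
First, we reduce to finitely many decision times. Let $\Pi$ be a grid
$0=t_0<\dots<t_k=K$ with mesh $\Delta$, and let $\Lambda=\max_h\lambda_h$. A
\emph{grid rule} has $T\in\Pi$ and $\{T=t_j,\ D=d\}\in\G_{t_j}$. An immediate
decision costs less than $\Lambda$, so only rules with $J\leq\Lambda$ matter.
Given such a rule, postpone its decision to the first grid point strictly
after $T$ if $T<K$, and decide $+1$ at time $K$ otherwise. This is a grid
rule, and by Markov's inequality its cost is larger by at most
$\Delta+\Lambda^2/K$. The same argument applies to the Gaussian observer. Its
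optimal cost $V_\Pi(I)$ over grid rules thus satisfies
\begin{equation}\label{eq:grid}
V(I)\leq V_\Pi(I)\leq V(I)+\Delta+\Lambda^2/K .
\end{equation}
Fix a grid with $\Delta+\Lambda^2/K\leq\eta/2$.

Second, we compute $V_\Pi(I)$. Put $u_j=I(t_j)$, write
$\Gamma_av(y)=\E[v(y+X(a))]$, and define
\begin{gather*}
g_{j,d}(y)=\sum_hw_h\,e^{hy-u_j/2}\,\big(t_j+\lambda_h\1\{d\neq h\}\big),\\
v_k=\min\{g_{k,+1},\,g_{k,-1}\},\qquad
v_j=\min\{g_{j,+1},\ g_{j,-1},\ \Gamma_{u_{j+1}-u_j}v_{j+1}\}.
\end{gather*}
Under the measure for which $B$ has no drift, a grid rule that stops at $t_n$
has cost $\E[g_{n,D}(B(u_n))]$. Backward induction gives $V_\Pi(I)=v_0(0)$.
We have $0\leq v_j(y)\leq(K+\Lambda)e^{|y|}$. By dominated convergence, $v_j$
is jointly continuous in $y$ and $(u_0,\dots,u_k)$, and this vector ranges
over a compact set. Therefore $V_\Pi(I)$ is a continuous function of
$(u_0,\dots,u_k)$, and the functions $v_j$ arising from all clocks are
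equicontinuous on compact sets.

The function $v_j$ is the infimum, over continuation rules based on the
future increments of $B$, of functions $\alpha e^y+\beta e^{-y}$. In each of
them $\alpha\geq w_{+1}e^{-u_j/2}t_j$, and this lower bound is the
coefficient of $e^y$ in $g_{j,+1}$. Hence the continuous nonpositive function
$e^y(v_j-g_{j,+1})(y)$ is nondecreasing. It follows that
$\{v_j=g_{j,+1}\}=\{y\geq a_j^+\}$ for some $a_j^+\in[-\infty,\infty]$.
Similarly $\{v_j=g_{j,-1}\}=\{y\leq a_j^-\}$, and $a_k^-=a_k^+$. These levels
define a two-level rule.

Third, we return to the group. Let $Z_h(t)$ be the density of $\P_h$ with
respect to $\P$ on $\G_t$, and put $Y_j=Y(t_j)$. Consider a grid rule with
$T=t_n$. In the following display, $o(1)$ tends to zero with $\eps(\mu)$,
uniformly over groups, policies and grid rules. By parts (a) and (b) of
Lemma~\ref{lem:gauss} in the appendix,
\begin{align*}
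J&=\E\Big[\sum_hw_hZ_h(t_n)\big(t_n+\lambda_h\1\{D\neq h\}\big)\Big]
=\E[g_{n,D}(Y_n)]+o(1)\\
&\geq\E[v_n(Y_n)]+o(1)
=v_0(0)+\sum_{j<k}\E\big[v_{j+1}(Y_{j+1})-v_j(Y_j);\ n>j\big]+o(1)\\
&=v_0(0)+\sum_{j<k}
\E\big[(\Gamma_{u_{j+1}-u_j}v_{j+1}-v_j)(Y_j);\ n>j\big]+o(1)
\ \geq\ V_\Pi(I)+o(1).
\end{align*}
For the two-level rule constructed above, both inequalities are equalities.
Choose $\eps_0$ so that the final error term is at most $\eta/2$ in absolute
value. Then (i) and (ii) follow from the first step.
\end{IEEEproof}

\subsection{Optimal local policies}
The answer to Problem~\ref{prob} involves only one unknown function of time.
Define
\begin{equation}\label{eq:Jinf}
J_\infty=\inf\{V(I_b):b\text{ is a boundary}\}.
\end{equation}
By Theorem~\ref{thm:rearr}, every information curve $I$ satisfies
\begin{equation}\label{eq:any}
V(I)\geq J_\infty .
\end{equation}

\begin{theorem}[Optimal aggregation in large groups]\label{thm:main}
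Fix the prior and the penalties. The infimum in~\eqref{eq:Jinf} is attained,
and
$$
\lim_{\eps(\mu)\to0}J^*(\mu)=J_\infty .
$$
More precisely, for every $\eta>0$ there are $\eps_0>0$, an asynchronous
boundary $b$, and times and levels of a tally rule, none of which depends on
$N$ or $\mu$, such that for every group with $\eps(\mu)\leq\eps_0$:
\begin{enumerate}
\item[(i)] every scheme has $J\geq J_\infty-\eta$;
\item[(ii)] if all SDMs use the threshold policy with boundary $b$ and the
center uses the tally rule, then $J\leq J_\infty+\eta$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Statement (i) follows from Proposition~\ref{prop:fixed}(i)
and~\eqref{eq:any}.

For (ii), let $\delta=\eta/3$ and take a boundary $b_0$ with
$V(I_{b_0})\leq J_\infty+\delta$. Consider a single SDM that sends
$(\tau_{b_0},X(\tau_{b_0}))$ at time $\tau_{b_0}+\delta\omega$, where
$\omega$ is private and uniform on $(0,1)$. Its record at time $t+\delta$
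determines $\xi=X(\tau_{b_0})\1\{\tau_{b_0}\leq t\}$. Hence
$$
\E[M(t+\delta)\,\xi]=\E[X(t+\delta)\,\xi]=\E[\xi^2]=I_{b_0}(t),
$$
and the Cauchy--Schwarz inequality gives
$\E[M(t+\delta)^2]\geq I_{b_0}(t)$. The sending time has no finite atoms.
Theorem~\ref{thm:rearr} with $N=1$ therefore yields an asynchronous boundary
$b$ with $I_b(t+\delta)\geq I_{b_0}(t)$ for all $t$. Any rule for the clock
$I_{b_0}$, delayed by $\delta$, is a rule for the clock $I_b$. So
$V(I_b)\leq J_\infty+2\delta$. When all SDMs use the threshold policy with
boundary $b$, the information curve is $I_b$ whatever the group, and $Y$ is
the tally. Proposition~\ref{prop:fixed}(ii), with tolerance $\delta$, gives
(ii).

It remains to show that the infimum is attained. Let
$V(I_{b_n})\to J_\infty$. By the compactness theorem of Baxter and
Chacon~\cite{BC}, a subsequence of $(X,\tau_{b_n})$ converges in law, in
$C[0,\infty)\times[0,\infty]$, to a pair $(X,\tau)$. Here $\tau$ is a
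stopping time of the right-continuous filtration generated by $X$ and an
independent uniform variable. Put $\tilde I(t)=\E[X(\tau)^2;\ \tau\leq t]$.
The variables $X(\tau_{b_n})^2\1\{\tau_{b_n}\leq t\}$ are dominated by
$\sup_{s\leq t}X(s)^2$. So, along the subsequence,
$I_{b_n}(t)\to\tilde I(t)$ whenever $\P[\tau=t]=0$.

The policy that reports $X(\tau)$ at time $\tau$ if $\tau>0$, and never
reports otherwise, has information curve at least $\tilde I$.
Theorem~\ref{thm:rearr} gives a boundary $b^*$ with $I_{b^*}\geq\tilde I$.
For a grid whose positive points avoid the atoms of $\tau$, the continuity of
$V_\Pi$ and~\eqref{eq:grid} give
$$
V(I_{b^*})\leq V_\Pi(\tilde I)=\lim_nV_\Pi(I_{b_n})
\leq J_\infty+\Delta+\Lambda^2/K .
$$
Let $\Delta\to0$ and $K\to\infty$.
\end{IEEEproof}

\begin{remark}[Notes on the scheme]
The boundary applies to the evidence $X_i$ and is the same for strong and
weak SDMs. A vote cast at time $\tau_i$ has log-likelihood ratio
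$2\mu_ib(\tau_i)d_i$, and silence has log-likelihood ratio zero. Twice the
tally is therefore the exact log-likelihood ratio of the records. The local
policy is symmetric between the hypotheses even when the prior and the
penalties are not.
\end{remark}

\section{Accuracy and decision time relative to the centralized test}
\label{sec:price}

We now use Theorem~\ref{thm:main} to measure the cost of speaking only once.
Throughout this section $w_{\pm1}=1/2$ and
$\lambda_{\pm1}=\lambda=e^{2\ell}$. We write $\Pr=(\P_{+1}+\P_{-1})/2$, and
$\bar\E$ for the corresponding expectation.

We first recall the centralized solution~\cite{Shi}. Under $\Pr$, the
posterior odds given $B$ up to time $u$ are $e^{2B(u)}$, and $B$ is a
diffusion with drift $\tanh B$ and unit variance. The function
$f(y)=y\tanh y$ has bounded derivative and satisfies
$\frac12f''+f'\tanh=1$. Hence $\bar\E[T]=\bar\E[f(B(T))]$ for every
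integrable stopping time, and every centralized rule of finite cost satisfies
\begin{equation}\label{eq:psi}
J\geq\bar\E\big[\psi(|B(T)|)\big],\qquad
\psi(a)=a\tanh a+\frac{\lambda}{1+e^{2a}} .
\end{equation}
The SPRT with thresholds $\pm a$ costs $\psi(a)$. Thus
$\Jc=\min_{a\geq0}\psi(a)$, which is $\ell+O(1)$ as $\ell\to\infty$.

\subsection{Fixed penalty}

\begin{proposition}[The gap is positive]\label{prop:gap}
For every $\lambda>0$ we have $J_\infty>\Jc$.
\end{proposition}
\begin{IEEEproof}
Let $I=I_{b^*}$ attain~\eqref{eq:Jinf}. If $I(1)>15/16$, then
Lemma~\ref{lem:two} gives $p(1)<1/2$ and $I(2)\leq3/2$. So there is
$s\in\{1,2\}$ with $I(s)\leq u:=15s/16$.

Take any rule of finite cost for the clock $I$. The events $\{T<s,\ D=d\}$
depend only on the path of $B$ on $[0,u]$. Replacing $T$ by $\min\{T,u\}$ on
$\{T<s\}$ thus gives a centralized rule, of no larger cost, that never stops
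in $(u,s)$.

Since $\psi'(0)<0$ and $\psi(a)\to\infty$, the minimizers of $\psi$ lie in an
interval $[a_1,a_2]\subset(0,\infty)$. There is $c>0$ with $\psi\geq\Jc+c$
outside $(a_1/2,2a_2)$. The event
$$
E=\big\{|B|\leq a_1/2\text{ on }[0,u],\ \ |B|\geq2a_2\text{ on }[s,\infty)\big\}
$$
has positive probability and does not depend on the rule.
By~\eqref{eq:psi}, $J\geq\Jc+c\Pr[E]$.
\end{IEEEproof}

\subsection{Large penalty}

\begin{theorem}[The cost of speaking once]\label{thm:price}
As $\ell\to\infty$,
$$
J_\infty=\Jc+\sqrt{\frac{\ell\log\ell}{3}}+o(\sqrt\ell).
$$
\end{theorem}

The constant comes from the cube in Lemma~\ref{lem:two}. The least certain
SDMs hold very little evidence, so a fraction $\ell^{-1/6}$ of the group can
stay silent at an information loss of order $\sqrt\ell$ only. This reserve
collects evidence $\ell^{1/6}$ times more slowly than the full group. The
others must therefore wait until the probability of needing the reserve has
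dropped to about $\ell^{-1/6}$.

\begin{IEEEproof}
Put $z=\sqrt{(\log\ell)/3}$, so that $e^{-z^2/2}=\ell^{-1/6}$. Fix
$\delta\in(0,1/2)$ and let $\ell$ be large. We use the bounds
$cx^{-1}e^{-x^2/2}\leq\Phi(-x)\leq e^{-x^2/2}$ for $x\geq1$. The letter $c$
denotes positive absolute constants.

\emph{Lower bound.} Let $b$ be a boundary and $I=I_b$. Consider a rule for
the Gaussian observer with clock $I$. We may assume that $J\leq2\ell$, so
that each error probability is at most $4\ell e^{-2\ell}$. Let
$a=\ell-3\log\ell$ and let $u\geq I(t)$ be positive. The event
$E=\{T<t,\ D=+1\}$ depends only on $B$ up to time $u$, where the density of
$\P_{+1}$ with respect to $\P_{-1}$ is $e^{2B(u)}$. Hence
$$
\P_{+1}[E]\leq\P_{+1}[B(u)>a]+e^{2a}\,\P_{-1}[E].
$$
Add $\P_{+1}[D=-1]$ to both sides and argue symmetrically under $\P_{-1}$.
This gives
\begin{equation}\label{eq:early}
\Pr[T<t]\leq\Phi\Big(\frac{u-a}{\sqrt u}\Big)+5\ell^{-5}
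\qquad\text{whenever }u\geq I(t),\ u>0 .
\end{equation}
Set $s_0=\ell-3z\sqrt\ell$ and $s=\ell+(z-3\delta)\sqrt\ell$. With $u=s_0$,
inequality~\eqref{eq:early} yields
\begin{equation}\label{eq:early2}
\Pr[T<t]=O(\ell^{-3/2})\qquad\text{whenever }I(t)\leq s_0 .
\end{equation}
We distinguish two cases.

If $I(s)\leq s_0$, then~\eqref{eq:early2} gives $\bar\E[T]\geq s-o(1)$.

If $I(s)>s_0$, then the first bound of Lemma~\ref{lem:two} gives
$\frac\pi6p(s)^3\ell\leq4z\sqrt\ell$. So
$p(s)\leq\bar p:=2z^{1/3}\ell^{-1/6}$. Let $s_1=s+\delta\sqrt\ell/\bar p$.
The second bound of Lemma~\ref{lem:two} gives
$I(s_1)\leq\ell+(z-2\delta)\sqrt\ell$. By~\eqref{eq:early},
$$
\Pr[T\geq s_1]\geq\Phi(-(z-\delta))-5\ell^{-5}
\geq c\,z^{-1}e^{\delta z}\ell^{-1/6}.
$$
Since $I(s_0)\leq s_0$, we may also apply~\eqref{eq:early2} at $t=s_0$.
Therefore
$$
\bar\E[T]\geq s_0\Pr[T\geq s_0]+(s_1-s_0)\Pr[T\geq s_1]
\geq\ell-3z\sqrt\ell-o(1)+c\,\delta z^{-4/3}e^{\delta z}\sqrt\ell .
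$$
This exceeds $s$ for large $\ell$, because $z\to\infty$.

All these estimates are uniform in the boundary and the rule. Hence
$J_\infty\geq\ell+(z-3\delta)\sqrt\ell-o(1)$.

\emph{Upper bound.} By~\eqref{eq:any}, it suffices to exhibit one policy
whose information curve has a small value of $V$. Put
$$
p=\delta\ell^{-1/6},\qquad t_1=\ell+(z+3\delta)\sqrt\ell,\qquad
t_2=t_1+\frac{4z\sqrt\ell}{p},\qquad t_3=t_1+\frac{10\ell}{p},
$$
and define $r$ by $\P[|X(t_1)|<r]=p$. If $|X(t_1)|\geq r$, the SDM reports
$X(t_1)$ at time $t_1$. Otherwise it tosses a fair coin and reports either
$X(t_2)$ at time $t_2$ or $X(t_3)$ at time $t_3$. We have
$pr^2\sim\frac\pi2p^3\ell=\frac\pi2\delta^3\sqrt\ell$, so
$pr^2\leq\delta\sqrt\ell$. By Lemma~\ref{lem:one},
\begin{align*}
I(t_1)&\geq t_1-pr^2\geq u_1:=\ell+(z+2\delta)\sqrt\ell,\\
I(t_2)&\geq u_1+\tfrac p2(t_2-t_1)\geq u_2:=\ell+3z\sqrt\ell,\\
I(t_3)&\geq\tfrac p2(t_3-t_1)=u_3:=5\ell .
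\end{align*}
Let the Gaussian observer stop at the first $t_j$, $j\in\{1,2\}$, with
$|B(u_j)|\geq\ell$, and at $t_3$ if there is none. On stopping at $t_j$ it
decides for the sign of $B(u_j)$. By symmetry we may compute under $\P_{+1}$.

Since $\E_{+1}[e^{-2B(u)}]=1$, we have
$\P_{+1}[B(u_j)\leq-\ell]\leq e^{-2\ell}$. Also
$\P_{+1}[B(u_3)\leq0]\leq e^{-5\ell/2}$. The expected penalty is thus at most
$3$. The expected decision time is at most
$$
t_1+(t_2-t_1)\,\Phi\Big(\frac{\ell-u_1}{\sqrt{u_1}}\Big)
+(t_3-t_1)\,\Phi\Big(\frac{\ell-u_2}{\sqrt{u_2}}\Big).
$$
The first normal probability is at most
$\Phi(-z-\delta)\leq\ell^{-1/6}e^{-\delta z}$, so its term is at most
$4\delta^{-1}ze^{-\delta z}\sqrt\ell=o(\sqrt\ell)$. The second is
$O(\ell^{-3/2})$, so its term is $o(1)$. Hence
$J_\infty\leq\ell+(z+3\delta)\sqrt\ell+o(\sqrt\ell)$.

Since $\delta$ is arbitrary and $\Jc=\ell+O(1)$, the theorem follows.
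\end{IEEEproof}

\subsection{SPRT decision makers}
Theorem~\ref{thm:price} implies that $J_\infty/\Jc\to1$. The test that is
optimal for an isolated SDM does not allow this, whatever the fusion rule.

\begin{proposition}[Cost with symmetric SPRTs]\label{prop:sprt}
Let $J_{\textup{SPRT}}(\mu)$ be the infimum of the cost when each SDM uses a
threshold policy with a constant boundary $a_i\in(0,\infty)$ and the fusion
rule is arbitrary. Then
$$
\liminf_{\eps(\mu)\to0}J_{\textup{SPRT}}(\mu)\geq\tfrac32\,\ell-O(1)
\qquad\text{as }\ell\to\infty .
$$
\end{proposition}
\begin{IEEEproof}
The reflection principle gives $\P[\tau_i\leq t]\leq4\Phi(-a_i/\sqrt t)$. The
maximum of $x^2\Phi(-x)$ over $x>0$ is $0.1657\ldots<1/6$, attained near
$x=1.19$. Hence
$$
I(t)=\sum_i\mu_i^2a_i^2\,\P[\tau_i\leq t]\leq\tfrac23\,t .
$$
By rescaling time, the value of $V$ at the clock $2t/3$ is $3/2$ times the
centralized cost with penalty $2\lambda/3$. Now apply
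Proposition~\ref{prop:fixed}(i).
\end{IEEEproof}

\subsection{One bit of feedback}
Finally, we show that Theorem~\ref{thm:price} depends on the absence of
feedback. Allow the center to broadcast, at one fixed time, one bit computed
from the records. Each SDM still sends a single message.

\begin{proposition}[Feedback reduces the gap]\label{prop:feedback}
With one broadcast bit and real-valued messages, there are schemes with
$$
\limsup_{\eps(\mu)\to0}J\leq\Jc+\sqrt{8\ell\log\log\ell}+o(\sqrt\ell)
\qquad\text{as }\ell\to\infty .
$$
\end{proposition}
\begin{IEEEproof}
For large $\ell$ put $y=\sqrt{2\log\log\ell}$, $p=(\log\ell)^{-1/3}$,
$\theta=1-1/\ell$ and $u_A=\ell+2y\sqrt\ell$. Define
$$
t_0=u_A/\theta,\qquad t_A=t_0+1,\qquad
t_B=t_0+4\sqrt{\ell\log\ell}/p,\qquad t_F=5\ell^2,
$$
and define $r$ by $\P[|X(t_0)|<r]=p$.

With probability $1/\ell$, SDM $i$ reports $X_i(t_F)$ at time $t_F$.
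Otherwise it reports $X_i(t_0)$ at time $t_0$ if $|X_i(t_0)|\geq r$, and
waits for the bit if not. On the bit $A$ it then reports $X_i(t_0)$ at time
$t_A$. On the bit $B$ it reports $X_i(t_B)$ at time $t_B$.

Let $Y(t)$ be the sum of the reports received by time $t$, weighted by the
$\mu_i$. If the bit is frozen at either value, the scheme has no feedback,
and by symmetry $Y$ is the process in~\eqref{eq:Y}. The information at time
$t_0$ is $u_0=u_A-\rho$, where
$$
\rho=\theta\,\E[X(t_0)^2;\ |X(t_0)|<r]\leq pr^2\leq2\ell/\log\ell .
$$
With the bit $A$, the information at $t_A$ is $u_A$. With the bit $B$, the
information at $t_B$ is $u_B=u_A+4\theta\sqrt{\ell\log\ell}$. In both cases
the information at $t_F$ is at least $5\ell$.

The center sends $A$ if $|Y(t_0)|\geq u_0-y\sqrt\ell$, and $B$ otherwise. At
the corresponding time $t_A$ or $t_B$ it stops if $|Y|\geq\ell$. Otherwise it
stops at $t_F$. It decides for the sign of $Y$. On the event that the bit
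takes a given value, this scheme coincides with the corresponding frozen
scheme. Lemma~\ref{lem:gauss}(c) therefore gives the limits of all the
relevant probabilities as $\eps(\mu)\to0$. By symmetry we compute them under
$\P_{+1}$, where the limiting increments of $Y$ are independent and normal,
with mean and variance equal to the increments of information.

In the limit, the bit $B$ has probability at most
$\Phi(-y\sqrt{\ell/u_0})=O(1/\log\ell)$. Reaching $t_F$ after the bit $A$
requires either $Y(t_0)\leq0$ or $Y(t_A)-Y(t_0)<\rho-y\sqrt\ell$. This has
probability at most
$$
e^{-u_0/2}+e^{-y^2\ell/(2\rho)}\leq e^{-u_0/2}+\ell^{-y^2/4}=o(\ell^{-2}).
$$
Reaching $t_F$ after the bit $B$ has probability at most
$\Phi((\ell-u_B)/\sqrt{u_B})=o(\ell^{-2})$. As in the proof of
Theorem~\ref{thm:price}, the error probability is at most
$2e^{-2\ell}+2e^{-5\ell/2}$. The limit cost is thus at most
$$
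t_0+O(1)+O\Big(\frac{t_B-t_0}{\log\ell}\Big)
=\ell+2y\sqrt\ell+o(\sqrt\ell).
$$
\end{IEEEproof}

\section{Conclusion}\label{sec:conc}
For large groups of drift-diffusion SDMs that speak once and receive no
feedback, we reduced the joint design of all local policies and of the fusion
rule to the choice of one boundary and one scalar stopping problem. Identical
symmetric thresholds, one-bit votes and a weighted tally come arbitrarily
close to the global optimum. For equal priors and penalties, the large-group
optimum is strictly worse than the centralized one, and we determined the
growth of the gap with its constant.

Several questions remain open. We have not found the optimal boundary in
closed form, nor shown that it is unique or monotone. We have not determined
how large a group must be for a given penalty. It would also be useful to
extend Theorem~\ref{thm:main} to non-Gaussian observations and to groups in
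which every vote is public.

\appendix[Gaussian approximation of the records]

Here $Y$ is the process in~\eqref{eq:Y}, $Z_h(t)$ is the density of $\P_h$
with respect to $\P$ on $\G_t$, and $\Gamma_av(y)=\E[v(y+X(a))]$.

\begin{lemma}[Uniform Gaussian approximation]\label{lem:gauss}
Fix $K<\infty$. Let $\mathcal V$ be a family of functions on $\R$ that is
equicontinuous on compact sets and bounded by a fixed multiple of $e^{|y|}$.
As $\eps=\eps(\mu)\to0$, the following two limits hold uniformly over groups,
policies, times $0\leq s\leq t\leq K$ and $v\in\mathcal V$:
\begin{enumerate}
\item[(a)] $\E\big|Z_h(t)-e^{hY(t)-I(t)/2}\big|\to0$;
\item[(b)]
$\E\big|\E[v(Y(t))\,|\,\G_s]-\Gamma_{I(t)-I(s)}v(Y(s))\big|\to0$.
\end{enumerate}
Moreover:
\begin{enumerate}
\item[(c)] if all SDMs use one fixed policy, then under $\P_h$ the
finite-dimensional distributions of $Y$ converge to those of
$t\mapsto hI(t)+W(I(t))$.
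\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The letter $C$ denotes constants that depend only on $K$. We use
$\sum_i\mu_i^3\leq\eps$ and $\sum_i\mu_i^4\leq\eps^2$. Jensen's inequality
applied to~\eqref{eq:Y} gives
\begin{equation}\label{eq:mom}
\E[M_i(t)^4]\leq3K^2,\qquad
\E[e^{\gamma Y(t)}]\leq e^{\gamma^2K/2}\quad\text{for all }\gamma\in\R .
\end{equation}

We start with (a). By independence, $Z_h(t)=\prod_i(1+\zeta_i)$, where
$$
\zeta_i=\E\big[e^{h\mu_iX_i(t)-\mu_i^2t/2}-1\,\big|\,\G^i_t\big].
$$
The variables $R_i=\zeta_i-h\mu_iM_i(t)$ are independent and centered. By
Jensen's inequality,
$$
\E[R_i^2]\leq e^{\mu_i^2t}-1-\mu_i^2t\leq C\mu_i^4,\qquad
\E[\zeta_i^4]\leq C\mu_i^4 .
$$
By~\eqref{eq:mom}, the sum $\sum_i\mu_i^2M_i(t)^2$ has mean $I(t)$ and
variance at most $C\eps^2$. Together with the Cauchy--Schwarz and H\"older
inequalities, these bounds give
$$
\E\Big|\sum_i\zeta_i-hY(t)\Big|+\E\Big|\sum_i\zeta_i^2-I(t)\Big|
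+\E\sum_i|\zeta_i|^3\leq C\eps .
$$
In particular, $\max_i|\zeta_i|\leq1/2$ with probability at least $1-C\eps$.
For $|x|\leq1/2$ we have $|\log(1+x)-x+x^2/2|\leq|x|^3$. Hence
$\log Z_h(t)-hY(t)+I(t)/2\to0$ in probability, uniformly. Both $Z_h(t)$ and
$e^{hY(t)-I(t)/2}$ have second moments at most $e^{2K}$, and (a) follows.

For (b), put $\xi_i=M_i(t)-M_i(s)$. Given $\G_s$, the $\xi_i$ are independent
and centered, with variances $\sigma_i^2=\E[\xi_i^2\,|\,\G^i_s]$. The
$\sigma_i^2$ are themselves independent. By~\eqref{eq:mom}, the sum
$\sigma^2=\sum_i\mu_i^2\sigma_i^2$ has mean $I(t)-I(s)$ and variance at most
$C\eps^2$. Let $f$ be smooth with compact support. Lindeberg's replacement
argument, applied conditionally on $\G_s$, gives
$$
\big|\E[f(Y(t))\,|\,\G_s]-\Gamma_{\sigma^2}f(Y(s))\big|
\leq C\|f'''\|_\infty\sum_i\mu_i^3\,\E\big[|\xi_i|^3\,\big|\,\G_s\big].
$$
Also $|\Gamma_af-\Gamma_{a'}f|\leq\frac12\|f''\|_\infty|a-a'|$. So the
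quantity in (b), with $f$ in place of $v$, is at most
$C(\|f''\|_\infty+\|f'''\|_\infty)\,\eps$.

Now let $\delta>0$. By cutting off and mollifying, we can associate with each
$v\in\mathcal V$ such a function $f$ with $|v(y)-f(y)|\leq\delta e^{2|y|}$,
and with derivative bounds that depend only on $\delta$ and $\mathcal V$.
By~\eqref{eq:mom}, replacing $v$ by $f$ changes the quantity in (b) by at
most $C\delta$. Let $\eps\to0$ and then $\delta\to0$.

In (c), the curve $I$ does not depend on the group. Part (b), applied to
sines and cosines, shows that the conditional characteristic function of
$Y(t)-Y(s)$ given $\G_s$ converges in mean to that of a centered normal
variable with variance $I(t)-I(s)$. By successive conditioning, the
finite-dimensional distributions of $Y$ under $\P$ converge to those of
$W\circ I$. By (a) and~\eqref{eq:mom}, the limit under $\P_h$ is obtained by
weighting with $e^{hW(I(t))-I(t)/2}$, where $t$ is the last time considered.
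This change of measure adds the drift $h$ to $W$ on $[0,I(t)]$.
\end{IEEEproof}

\end{document}
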